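\documentclass[letterpaper,12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{axiom}{Axiom}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\cR}{\mathcal{R}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cT}{\mathcal{T}}

\begin{document}

\title{Minimal Decompositions of Strategyproofness\\ for Ordinal Mechanisms with Indifferences}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Mennle and Seuken decomposed strategyproofness on the full domain of weak preferences into three axioms about \emph{separations}, which split one indifference class in two. In their single-agent model, we characterize \emph{all} sets of incentive constraints that imply strategyproofness. Our three combinatorial conditions are necessary on every domain. They are sufficient on the full domain, on every rich domain, and wherever separations and swaps suffice. On the full domain, we obtain a decomposition with one inequality and at most one equation per separation, and we prove that no linear description in the outcome probabilities is shorter. We also determine asymptotically the least number of stochastic dominance comparisons that suffice there. With $m$ alternatives, it averages $2^{(1+o(1))\ln m/\ln\ln m}$ per preference order, whereas separations use $\Theta(m)$. Finally, among domains that admit complete indifference, the separation axioms characterize strategyproofness exactly on those consisting of all weak orders that contain a fixed preorder.
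\end{abstract}

\noindent\textbf{JEL:} C79, D71, D82

\section{Introduction}
School districts, housing offices and committees often ask participants for rankings and then draw an outcome by lottery. Such a mechanism is \emph{strategyproof} if the lottery obtained by telling the truth stochastically dominates every lottery obtainable by lying. Since this compares all pairs of rankings, a designer who wants to verify the property, or to impose it in a linear program, looks for a shorter list of conditions.

For rankings with ties, \citet{MS20} provide such a list. They prove that strategyproofness is equivalent to separation monotonicity, separation upper invariance and separation lower invariance. Hence only misreports that split one indifference class, or merge two adjacent ones, need to be considered.\footnote{For strict preferences, swaps of adjacent alternatives suffice \citep{Gibbard77,Carroll12,MS21}. \citet{Carroll12} proves that local constraints suffice on convex ordinal domains, where ties are allowed, and on the single-peaked domain. See \citet{Sato13}, \citet{Cho16} and \citet{RS20} for other restricted domains.}

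Two questions remain. First, separations are only one sufficient list. Which other lists are sufficient, and how short can they be? For deterministic mechanisms and strict preferences, \citet{KRSYZ21} characterize the sufficient graphs of misreports, but they also show that their answer does not carry over to lotteries.\footnote{\citet{KR25} study directed graphs of misreports for choice among bundles. We are not aware of an earlier necessary and sufficient condition for lotteries, even on the full strict or weak domain.} Second, applications often restrict the admissible rankings, for instance by limiting the number of grades. Does the decomposition survive such restrictions?

Our main result, Theorem~\ref{thm:main}, characterizes the sufficient sets of incentive constraints. It applies to every domain on which the decomposition of Mennle and Seuken is valid, and also to all \emph{rich} domains, on some of which it is not. For the full domain, Theorem~\ref{thm:axioms} then weakens their axioms to a linear system of exactly minimum size, and Theorem~\ref{thm:count} determines asymptotically how many pairs of rankings must be compared. Theorem~\ref{thm:domains} answers the second question for all domains that admit complete indifference.

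\section{Model}
We use the single-agent model of \citet{MS20}, and we allow restricted domains. There is a set $M$ of $m\ge3$ alternatives, and $\cR$ is the set of weak orders on $M$. An order $R$, with strict part $P$, is given by its indifference classes $M_1~P~\ldots~P~M_K$. Its (upper) \emph{contour sets} are $U_0=\emptyset$ and $U_k=M_1\cup\dots\cup M_k$. They form a chain $\cC(R)$, and every chain containing $\emptyset$ and $M$ arises from exactly one order. We say that $R'$ \emph{refines} $R$ if $\cC(R')\supseteq\cC(R)$.

A set is \emph{proper} if it is neither $\emptyset$ nor $M$. For proper $U$, let $R_U$ be the order with the two classes $U$ and $M\setminus U$, in this order. Let $R^0$ denote complete indifference.

A \emph{domain} is a nonempty set $\cD\subseteq\cR$. We write
\[
\cU=\bigcup_{R\in\cD}\cC(R),\qquad \cD_U=\{R\in\cD: U\in\cC(R)\}.
\]
A \emph{mechanism} is a map $\varphi:\cD\to\Delta(M)$. For $x\in\mathbb{R}^M$ and $A\subseteq M$, put $x_A=\sum_{a\in A}x_a$. A \emph{constraint} is a triple $(R,R',U)$ with $R,R'\in\cD$ and $U\in\cC(R)$ proper. It demands that
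\[
\varphi_U(R)\ \ge\ \varphi_U(R').
\]
The \emph{comparison} $R\to R'$ consists of all constraints $(R,R',\cdot)$. It says that $\varphi(R)$ stochastically dominates $\varphi(R')$ at $R$. A mechanism is \emph{strategyproof} if it satisfies all constraints. A set of constraints, or of comparisons, is \emph{sufficient} if every mechanism on $\cD$ that satisfies it is strategyproof.

\section{The Axioms}
A \emph{cut} of $R$ is a set $U$ with $U_{\kappa-1}\subsetneq U\subsetneq U_\kappa$ for some $\kappa$. Let $R+U$ be the order with chain $\cC(R)\cup\{U\}$. The pair $(R,R')=(R,R+U)$ is a \emph{separation}. It splits $M_\kappa$ into $M_\kappa^1=U\setminus U_{\kappa-1}$ and $M_\kappa^2=U_\kappa\setminus U$. A \emph{swap} is a pair of orders that differ by exchanging two adjacent singleton classes.

The three axioms of Mennle and Seuken require, for each separation, that
\begin{equation}\label{eq:MS}
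\varphi_{M_k}(R')=\varphi_{M_k}(R)\ \ (k\ne\kappa),\quad
\varphi_{M^1_\kappa}(R')\ge\varphi_{M^1_\kappa}(R),\quad
\varphi_{M^2_\kappa}(R')\le\varphi_{M^2_\kappa}(R).
\end{equation}
(Their further requirement of directness is vacuous given these equations.) Condition \eqref{eq:MS} is equivalent to the two comparisons $R\to R'$ and $R'\to R$. We say that \emph{separations suffice} on $\cD$ if these comparisons, taken over all separations with both orders in $\cD$, are sufficient. We use \emph{separations and swaps suffice} in the same way. The theorem of Mennle and Seuken states that separations suffice on $\cR$.

Our two axioms keep only one inequality and one equation from \eqref{eq:MS}.

\begin{axiom}
A mechanism is \emph{promotion responsive} if $\varphi_{M_\kappa^1}(R')\ge\varphi_{M_\kappa^1}(R)$ for every separation $(R,R')$.
\end{axiom}

\begin{axiom}
A mechanism is \emph{successor invariant} if $\varphi_{M_{\kappa+1}}(R')=\varphi_{M_{\kappa+1}}(R)$ for every separation $(R,R')$ with $R\neq R^0$, where $M_{K+1}$ means $M_1$.
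\end{axiom}

Thus splitting a class must leave the probability of the next class unchanged, with the classes read cyclically.

To treat arbitrary sets of constraints we need one more notion. A \emph{diamond} $(S,\{a,b\})$ consists of a set $S\subseteq M$ and two distinct alternatives outside $S$. We write $Sa$, $Sb$ and $Sab$ for the corresponding unions. An order $R$ \emph{frames} the diamond if $S,Sab\in\cC(R)$. Such an order either has $\{a,b\}$ as a class or has exactly one of $Sa,Sb$ as a contour set. A \emph{diamond of $\cD$} is one that is framed by some order in $\cD$ and has $Sa,Sb\in\cU$.

\begin{definition}\label{def:conditions}
Let $E$ be a set of constraints on $\cD$.
\begin{enumerate}
\item $E$ is \emph{contour connected} if, for every proper $U\in\cU$, the directed graph on $\cD_U$ with an arc from $R$ to $R'$ whenever $(R,R',U)\in E$ is strongly connected.
\item $E$ \emph{covers the cuts} if, for every $R'\in\cD$ and every cut $U\in\cU$ of $R'$, it contains some constraint $(R,R',U)$.
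\item $E$ \emph{covers the diamonds} if, for every diamond $(S,\{a,b\})$ of $\cD$, it contains some constraint $(R,R',U)$ such that $R'$ frames the diamond and $U\in\{Sa,Sb\}\setminus\cC(R')$.
\end{enumerate}
\end{definition}

The first condition forces a contour set to receive the same probability however it is reported.\footnote{This property of a mechanism corresponds to the \emph{localizedness} of \citet{Gibbard77}; see also upper contour strategyproofness in \citet{CY20} and \citet{RS20}.} The second tests each way of splitting each tie in each report. The third tests each diamond only once, no matter how many orders frame it.

\begin{definition}
A domain is \emph{rich} if every diamond is framed by one of its orders.
\end{definition}

Examples are the domain of all strict orders, the domain of all orders with at most three classes, and every domain that contains one of these two.

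\section{Decomposition Results}

\begin{theorem}\label{thm:main}
On every domain, a sufficient set of constraints is contour connected, covers the cuts, and covers the diamonds. If the domain is rich, or if separations and swaps suffice on it, then every set with these three properties is sufficient.
\end{theorem}

\begin{remark}\label{rem:full}
On $\cR$, every diamond $(S,\{a,b\})$ is framed by an order that ties $a$ and $b$. So \emph{a set of constraints on $\cR$ is sufficient if and only if it is contour connected and covers the cuts}. Separations cover the cuts and link each order in $\cR_U$ to $R_U$ within $\cR_U$. The theorem of Mennle and Seuken is therefore a special case.
\end{remark}

\begin{remark}
The second half of Theorem~\ref{thm:main} needs some assumption on the domain. If $m=3$ and $\cD$ consists of a strict order and its reverse, then the empty set has all three properties but is not sufficient. We do not characterize sufficiency on arbitrary domains.
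\end{remark}

Let $F_m=|\cR|$ be the Fubini number, and let $N_m=\sum_{R\in\cR}(K-1)$ be the number of separations. A new alternative can be inserted into an order in $2K+1$ ways, so $2N_m=F_{m+1}-3F_m$. The classical estimate
\begin{equation}\label{eq:fubini}
F_m\sim \frac{m!}{2(\ln 2)^{m+1}}
\end{equation}
\citep[see][]{FS09} gives $2N_m\sim (m/\ln2)F_m$.

\begin{theorem}\label{thm:axioms}
A mechanism on $\cR$ is strategyproof if and only if it is promotion responsive and successor invariant. These axioms consist of $N_m$ inequalities and $N_m-2^m+2$ equations. Every system of linear equations and weak linear inequalities in the variables $\varphi_a(R)$ that characterizes strategyproofness among mechanisms on $\cR$ has at least $2N_m-2^m+2$ members.
\end{theorem}

In particular, no single instance of either axiom can be dropped. The number of \emph{pairs} of orders can still be reduced, because one comparison can cover many cuts. Let $w(R)$ be the size of a largest class of $R$, and put
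\[
B_m=\sum_{R\in\cR}\binom{w(R)}{\lfloor w(R)/2\rfloor}.
\]
We also consider the worst single report. The \emph{load} of a set of comparisons is the maximum, over $R'$, of the number of its members of the form $R\to R'$. For $\delta\in(0,1]$, the set is \emph{$\delta$-sufficient} if every mechanism satisfying it has $\varphi_U(R)\ge\delta\,\varphi_U(R')$ for all constraints $(R,R',U)$. For nonnegative utilities, truthful reporting then yields at least a fraction $\delta$ of the expected utility of any report.

\begin{theorem}\label{thm:count}
On $\cR$, the following hold.
\begin{enumerate}
\item[(a)] The least size $c_m$ of a sufficient set of comparisons satisfies $B_m\le c_m\le B_m+4F_m$. As $m\to\infty$,
\[
c_m\sim B_m=F_m\cdot 2^{(1+o(1))\ln m/\ln\ln m}.
\]
\item[(b)] For fixed $\delta\in(0,1]$, the least load of a $\delta$-sufficient set of comparisons is
\[
\bigl(1+\delta(1-\delta)^{(1-\delta)/\delta}\bigr)^{m+o(m)},\qquad\text{where }0^0=1.
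\]
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) improves on the $2N_m$ comparisons along separations by a factor $m^{1-o(1)}$. Part (b) with $\delta=1$ shows that the worst-case bound $2^m$ noted by Mennle and Seuken has the best possible base, whichever misreports are used. For $\delta=1/2$ the base is $5/4$.\footnote{The same base governs approximate exhaustive search in \citet{EKMNS22}. Our proof adapts their idea of random covering families and leads to the same ratio of binomial coefficients.}
\end{remark}

For a domain $\cD$, write $a\succeq b$ if $a\,R\,b$ for all $R\in\cD$. Let $\overline{\cD}$ be the set of all weak orders $R$ such that $a\succeq b$ implies $a\,R\,b$.

\begin{theorem}\label{thm:domains}
If separations suffice on $\cD$, then $\cD$ contains every order in $\overline{\cD}$ that refines an order in $\cD$. If $R^0\in\cD$, then separations suffice on $\cD$ if and only if $\cD=\overline{\cD}$.
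\end{theorem}

\begin{remark}
The ``if'' part is close to the result of \citet{Carroll12} for convex domains; the contribution is the converse. For example, the axioms \eqref{eq:MS} do not imply strategyproofness on the domain of orders with at most $k$ classes when $2\le k<m$. For $k\geq3$ this domain is rich, so Theorem~\ref{thm:main} tells us exactly what must be added.
\end{remark}

\begin{remark}
With several agents, the sufficiency statements apply to each agent with the other reports held fixed. Theorem~\ref{thm:main} remains exact if each agent's set of constraints is the same for all reports of the others, because a counterexample may ignore the other agents. We claim no lower bounds for systems that vary with the other reports.
\end{remark}

Theorem~\ref{thm:main} also shortens the classical list of $(m-1)\,m!$ comparisons along swaps by a factor of order $m$.

\begin{corollary}
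On the domain of all strict orders, the least size of a sufficient set of comparisons lies between $2\,m!$ and $4\,m!+\binom m2 2^{m-2}$.
\end{corollary}
\begin{proof}
We have $|\cD_U|\ge2$ for all proper $U$. So contour connectedness requires each proper contour set of $R'$ to be shared by some $R\ne R'$ whose comparison $R\to R'$ is included. No single $R\neq R'$ shares all of them, which gives the lower bound.

For the upper bound, fix a reference order, and call an adjacent pair a \emph{descent} if it is ranked against the reference. Compare each order, in both directions, with the orders obtained by swapping its first descent and its last descent. If $R\in\cD_U$ has a descent inside $U$ or inside $M\setminus U$, then one of these swaps stays in $\cD_U$ and removes an inversion. Repeating this leads to the unique order in $\cD_U$ without such a descent. Hence the set is contour connected. There are no cuts, and one more comparison for each of the $\binom m22^{m-2}$ diamonds covers them.
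\end{proof}

\section*{Proof of Theorem \ref{thm:main}}
Lemmas~\ref{lem:conn}, \ref{lem:cuts} and \ref{lem:diamonds} prove necessity by constructing mechanisms that violate only prescribed constraints. Lemmas~\ref{lem:f} and \ref{lem:greedy} then give sufficiency.

A \emph{score rule} is a map $\psi:\cD\to\mathbb{R}^M$ whose total $\psi_M(R)$ does not depend on $R$. For small $\varepsilon>0$,
\begin{equation}\label{eq:scale}
\varphi_a(R)=\frac1m+\varepsilon\Bigl(\psi_a(R)-\frac{\psi_M(R)}m\Bigr)
\end{equation}
is a mechanism with positive probabilities that satisfies exactly the same constraints as $\psi$. It is therefore enough to construct score rules.

Let $e_a$ be the unit vector of $a$, and put $g(V)=|V|(m-|V|)$. For $R\in\cR$, consider the Borda scores $\beta_a(R)=|\{b:a\,P\,b\}|-|\{b:b\,P\,a\}|$. In $\beta_V(R)$, pairs inside $V$ cancel. Each pair $a\in V$, $b\notin V$ contributes $1$ if $a\,P\,b$, and at most $0$ otherwise. Hence
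\begin{equation}\label{eq:borda}
\beta_V(R)=g(V)\ \text{ if }V\in\cC(R),\qquad \beta_V(R)\le g(V)-1\ \text{ otherwise.}
\end{equation}

\begin{lemma}\label{lem:conn}
A sufficient set $E$ is contour connected.
\end{lemma}
\begin{proof}
Suppose that the graph on $\cD_U$ is not strongly connected. Then some nonempty $X\subsetneq\cD_U$ receives no arc from $\cD_U\setminus X$. For $R\in X$, with $U=U_k$, choose $a\in M_k$ and $b\in M_{k+1}$, and set $\psi(R)=\beta(R)+e_a-e_b$. Set $\psi=\beta$ elsewhere.

Then $\psi_U(R)=g(U)+1$ for $R\in X$. For all other pairs $(R,V)$, \eqref{eq:borda} gives $\psi_V(R)\le g(V)$, with equality if $V\in\cC(R)$. So $\psi$ violates exactly the constraints $(R,R',U)$ with $R\in\cD_U\setminus X$ and $R'\in X$. Such constraints exist, and none is in $E$. This contradicts sufficiency.
\end{proof}

\begin{lemma}\label{lem:cuts}
A sufficient set $E$ covers the cuts.
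\end{lemma}
\begin{proof}
Let $U\in\cU$ be a cut of $R'\in\cD$. In the class that $U$ splits, choose $a\in U$ and $b\notin U$. Let $\psi=\psi^{R',U}$ agree with $\beta$, except that $\psi(R')=\beta(R'+U)+\frac12(e_a-e_b)$. (This does not require $R'+U\in\cD$.) By \eqref{eq:borda},
\begin{equation}\label{eq:witness}
\psi_V(R)\ \begin{cases}
=g(V)&\text{if }V\in\cC(R),\\
=g(V)+\frac12&\text{if }(R,V)=(R',U),\\
\le g(V)-\frac12&\text{otherwise.}
\end{cases}
\end{equation}
So $\psi$ violates exactly the constraints $(R,R',U)$ with $R\in\cD_U$. Since $\cD_U\ne\emptyset$, one of them must be in $E$.
\end{proof}

\begin{lemma}\label{lem:diamonds}
A sufficient set $E$ covers the diamonds.
\end{lemma}
\begin{proof}
Let $(S,\{a,b\})$ be a diamond of $\cD$. If some order in $\cD$ frames it and ties $a$ with $b$, then $Sa$ is a cut of that order, and Lemma~\ref{lem:cuts} supplies the required constraint. Assume that there is no such order.

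Obtain $h$ from $g$ by adding $\frac23$ at $S$ and $Sab$ and subtracting $\frac23$ at $Sa$ and $Sb$. The \emph{gap} of a diamond $(T,\{c,d\})$ is $h(Tc)+h(Td)-h(T)-h(Tcd)$. With $g$ in place of $h$, every gap would be $2$. Two different diamonds share at most two of their four sets. So the given diamond has gap $-\frac23$, and every other diamond has gap at least $\frac23$.\footnote{It is known that no diamond inequality is redundant in the description of submodular functions; see \citet{KVV10}. Here we turn such a function into a mechanism.}

For a strict order $Q$, put $y_c(Q)=h(Tc)-h(T)$, where $T$ is the set of alternatives above $c$. Then $y_V(Q)=h(V)-h(\emptyset)$ for $V\in\cC(Q)$. If $c$ is swapped with the alternative $d$ directly above it, and $T$ is the set above both, then $y$ changes by $e_c-e_d$ times the gap of $(T,\{c,d\})$.

Given any $V$, swap members of $V$ upwards past nonmembers until $V$ is a contour set. No pair is swapped twice. So
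\[
h(V)-h(\emptyset)-y_V(Q)
\]
is a sum of gaps of distinct diamonds. This sum is negative exactly when its only term is the gap of $(S,\{a,b\})$, that is, exactly when $Q$ frames this diamond and $V\in\{Sa,Sb\}\setminus\cC(Q)$.

For each $R\in\cD$, choose a strict refinement $Q(R)$ that frames the diamond only if $R$ does. This is possible: if $W\in\{S,Sab\}$ is not in $\cC(R)$, then $d\,R\,c$ for some $c\in W$ and $d\notin W$, and we break ties so that $d$ is above $c$. Put $\psi(R)=y(Q(R))$. No framing order in $\cD$ ties $a$ with $b$, so $\psi$ violates exactly the constraints $(R,R',V)$ in which $R'$ frames the diamond and $V\in\{Sa,Sb\}\setminus\cC(R')$. Such constraints exist because this is a diamond of $\cD$. Hence $E$ contains one.
\end{proof}

We turn to sufficiency. A set function $f$ is \emph{submodular} if $f(V)+f(W)\ge f(V\cap W)+f(V\cup W)$ for all $V,W$ in its domain.\footnote{The link between ordinal incentive compatibility and submodular functions appears, for strict preferences, in \citet{AS16}. Lemma~\ref{lem:greedy} is a version of the greedy argument of \citet{Edmonds70}.}

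\begin{lemma}\label{lem:f}
Let $E$ have the three properties of Definition~\ref{def:conditions}, and let $\varphi$ satisfy $E$. Then there is a function $f:\cU\to[0,1]$ such that
\begin{align}
\varphi_U(R)&=f(U)&&\text{for }R\in\cD\text{ and }U\in\cC(R),\label{eq:f1}\\
\varphi_U(R)&\le f(U)&&\text{for }R\in\cD\text{ and cuts }U\in\cU\text{ of }R,\label{eq:f2}\\
f(S)+f(Sab)&\le f(Sa)+f(Sb)&&\text{for diamonds }(S,\{a,b\})\text{ of }\cD.\label{eq:f3}
\end{align}
\end{lemma}
\begin{proof}
For proper $U$, the value $\varphi_U$ weakly decreases along the arcs of a strongly connected graph on $\cD_U$, so it is constant there. This defines $f$, with $f(\emptyset)=0$ and $f(M)=1$, and gives \eqref{eq:f1}. Covering the cuts gives \eqref{eq:f2}.

Let $(R,R',U)\in E$ cover a given diamond, say with $U=Sa$. Then $\varphi_{Sa}(R')\le f(Sa)$. Since $Sa\notin\cC(R')$, the set $Sb$ is a contour set or a cut of $R'$, so $\varphi_{Sb}(R')\le f(Sb)$. The two left-hand sides add up to $\varphi_S(R')+\varphi_{Sab}(R')=f(S)+f(Sab)$.
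\end{proof}

\begin{lemma}\label{lem:greedy}
Suppose that $\cU$ is closed under unions and intersections and that $f$ is submodular on $\cU$. Then every mechanism satisfying \eqref{eq:f1} and \eqref{eq:f2} is strategyproof.
\end{lemma}
\begin{proof}
Fix $R\in\cD$ and $U\in\cU$. The set $V_k=U_{k-1}\cup(U\cap U_k)$ lies in $\cU$ and is a contour set or a cut of $R$. Therefore
\begin{equation}\label{eq:greedy}
\varphi_{U\cap M_k}(R)\le f(V_k)-f(U_{k-1})\le f(U\cap U_k)-f(U\cap U_{k-1}),
\end{equation}
where the second step is submodularity. Summing over $k$ gives $\varphi_U(R)\le f(U)$. With \eqref{eq:f1}, this yields every constraint.
\end{proof}

Now let $E$, $\varphi$ and $f$ be as in Lemma~\ref{lem:f}. Suppose that $\cD$ is rich. Since $m\geq 3$, every subset of $M$ is the set $S$ or the set $Sab$ of some diamond. So $\cU=2^M$, and \eqref{eq:f3} holds for all diamonds. A function on $2^M$ with this property is submodular \citep[Theorem 44.1]{Schrijver03}, and Lemma~\ref{lem:greedy} applies.

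Suppose instead that separations and swaps suffice. The comparisons along separations follow from \eqref{eq:f1} and \eqref{eq:f2}. The two orders of a swap in $\cD$ frame a diamond of $\cD$ and differ in one contour set, say $Sa\in\cC(R)$ and $Sb\in\cC(R')$. Their common contour sets are handled by \eqref{eq:f1}. By \eqref{eq:f3},
\[
\varphi_{Sa}(R')=f(S)+f(Sab)-f(Sb)\le f(Sa)=\varphi_{Sa}(R),
\]
and symmetrically for $Sb$. So $\varphi$ is strategyproof in this case too. \qed

\section*{Proof of Theorem \ref{thm:axioms}}
We prove the equivalence in Lemma~\ref{lem:equiv} and the lower bound in Lemma~\ref{lem:size}. The count of the axioms holds because exactly $2^m-2$ separations start at $R^0$.

\begin{lemma}\label{lem:equiv}
On $\cR$, strategyproofness is equivalent to promotion responsiveness and successor invariance.
\end{lemma}
\begin{proof}
A strategyproof mechanism satisfies \eqref{eq:f1} and \eqref{eq:f2}, and these imply both axioms.

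Conversely, assume the axioms. Put $f(\emptyset)=0$, $f(M)=1$, and $f(U)=\varphi_U(R_U)$ for proper $U$. We show by induction on the number $K$ of classes of $R$ that
\begin{equation}\label{eq:class}
\varphi_{M_k}(R)=f(U_k)-f(U_{k-1})\qquad(k=1,\dots,K).
\end{equation}
This is clear for $K\le2$. Let $K\ge3$. For $1\le j<K$, obtain $R^j$ from $R$ by merging $M_j$ and $M_{j+1}$, so that $(R^j,R)$ is a separation. The successor of the merged class is $M_{j+2}$ if $j\le K-2$, and $M_1$ if $j=K-1$. This successor lies between the same two contour sets in $R^j$ as in $R$. Successor invariance and the induction hypothesis therefore give \eqref{eq:class} for all $k\ne2$. The case $k=2$ follows because both sides sum to one over $k$.

Thus \eqref{eq:f1} holds, and promotion responsiveness gives \eqref{eq:f2}. So $\varphi$ satisfies all constraints $(R,R',U)$ in which $U$ is a contour set or a cut of $R'$. These are sufficient by Remark~\ref{rem:full}.
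\end{proof}

\begin{lemma}\label{lem:size}
Every linear system $\Sigma$ as in Theorem~\ref{thm:axioms} has at least $2N_m-2^m+2$ members.
\end{lemma}
\begin{proof}
We may assume that $\Sigma$ is finite. Let $Z$ be the affine space of maps $\varphi:\cR\to\mathbb{R}^M$ with all totals equal to one. Let $Y\subseteq Z$ consist of the maps for which $\varphi_U$ is constant on $\cR_U$ for every $U$. There are $N_m$ pairs $(R,U)$ with $U\in\cC(R)$ proper, and the corresponding values $\varphi_U(R)$ can be prescribed independently in $Z$. Hence $Y$ has codimension
\[
\sum_{U\text{ proper}}(|\cR_U|-1)=N_m-2^m+2
\]
in $Z$. All strategyproof mechanisms lie in $Y$.

Apply \eqref{eq:scale}, with one common $\varepsilon$, to $\beta$ and to the $N_m$ score rules $\psi^{R',U}$ of Lemma~\ref{lem:cuts}. Call the resulting mechanisms $\varphi^*$ and $\varphi^{R',U}$. They all lie in $Y$. By \eqref{eq:borda}, all points of $Y$ near $\varphi^*$ are strategyproof mechanisms.

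Let $\Sigma_0$ consist of the members of $\Sigma$ that hold with equality at $\varphi^*$. They are satisfied on a neighborhood of $\varphi^*$ in $Y$, so they hold with equality throughout $Y$. Conversely, a point of $Z$ near $\varphi^*$ at which they all hold with equality is a mechanism satisfying $\Sigma$, and so lies in $Y$. These equalities therefore define $Y$ within $Z$, which gives $|\Sigma_0|\ge N_m-2^m+2$.

Each $\varphi^{R',U}$ lies in $Y$ and is not strategyproof, so it violates an inequality in $\Sigma\setminus\Sigma_0$. By \eqref{eq:witness}, the midpoint of any two different ones is strategyproof. So no inequality is violated by two of them, and $|\Sigma\setminus\Sigma_0|\ge N_m$.
\end{proof}

\section*{Proof of Theorem \ref{thm:count}}
Part (a) follows from Lemmas~\ref{lem:B} and \ref{lem:asym}; the latter shows in particular that $F_m=o(B_m)$. Part (b) follows from \eqref{eq:Lambda} and Lemmas~\ref{lem:loadlow} and \ref{lem:loadup}.

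\begin{lemma}\label{lem:B}
$B_m\le c_m\le B_m+4F_m$.
\end{lemma}
\begin{proof}
Let $M_k$ be a largest class of $R'$, of size $w$. If $w\ge2$, the sets $U_{k-1}\cup A$ with $A\subseteq M_k$ and $|A|=\lfloor w/2\rfloor$ are pairwise incomparable cuts of $R'$. A comparison $R\to R'$ covers at most one of them, because $\cC(R)$ is a chain. If $w=1$, contour connectedness requires at least one comparison into $R'$. Summing over $R'$ gives $c_m\ge B_m$.

The subsets of a $j$-element set can be covered by $\binom j{\lfloor j/2\rfloor}$ maximal chains \citep{BTK51}, and this number is nondecreasing in $j$. Use such chains in all classes of $R'$ simultaneously, repeating chains in the smaller classes. This gives $\binom w{\lfloor w/2\rfloor}$ strict refinements $Q$ of $R'$ such that each cut of $R'$ is a contour set of one of them. The comparisons $Q\to R'$, over all $R'$, number at most $B_m$ and cover the cuts.

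Next, compare each $R$ with $K\ge3$, in both directions, with the two orders obtained by deleting $U_1$ or $U_{K-1}$ from its chain. For any proper $U\in\cC(R)$, at least one of these two retains $U$. By induction on $K$, every order in $\cR_U$ is linked to $R_U$ in both directions within $\cR_U$. So these at most $4F_m$ comparisons are contour connected, and Remark~\ref{rem:full} applies.
\end{proof}

\begin{lemma}\label{lem:asym}
$B_m/F_m=2^{(1+o(1))\ln m/\ln\ln m}$.
\end{lemma}
\begin{proof}
Let $w=w(R)$ for a uniformly random $R\in\cR$, so that $B_m/F_m=\mathbb{E}\binom w{\lfloor w/2\rfloor}$. Exactly $F_{m-k+1}$ orders tie $k$ given alternatives. Also $F_n\ge nF_{n-1}$, by counting the orders with a single top alternative. Hence
\[
\Pr(w\ge k)\le\binom mk\frac{F_{m-k+1}}{F_m}\le\frac m{k!}.
\]
Let $k_0$ be least with $k_0!\ge m$, so that $k_0\sim\ln m/\ln\ln m$. Then
\[
B_m/F_m\le\mathbb{E}\,2^w\le2^{k_0}+\sum_{k>k_0}\frac{2^km}{k!}\le 2^{k_0}\sum_{j\ge0}(2/3)^j=3\cdot2^{k_0}.
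\]

For the lower bound, fix $\eta\in(0,1)$ and let $k=\lfloor(1-\eta)\ln m/\ln\ln m\rfloor$. Put $\rho=\ln2$ and $r=\ln(2+\rho^k/k!)>\rho$. Then $\sum_{j=1}^{k-1}r^j/j!\le e^r-1-r^k/k!\le1$. Let $n!\,p_n$ be the number of weak orders on $n$ alternatives whose classes all have fewer than $k$ members. Choosing the top class gives
\[
p_0=1,\qquad p_n=\sum_{j=1}^{\min(n,k-1)}\frac{p_{n-j}}{j!},
\]
so $p_n\le r^{-n}$ by induction. By \eqref{eq:fubini}, $\Pr(w<k)=O\bigl((\rho/r)^m\bigr)$. This tends to zero, because $r-\rho\ge\rho^k/(4\,k!)=m^{-1+\eta+o(1)}$. Therefore $B_m/F_m\ge(1-o(1))\,2^k/(k+1)$. As $\eta$ was arbitrary, the lemma follows.
\end{proof}

For part (b), define
\[
\Lambda=\max_{1\le s\le m}\binom m{\lceil\delta s\rceil}\Big/\binom s{\lceil\delta s\rceil}.
\]
Let $H(\tau)=-\tau\ln\tau-(1-\tau)\ln(1-\tau)$ and $q=e^{-H(\delta)/\delta}=\delta(1-\delta)^{(1-\delta)/\delta}$. Stirling's formula, with $\tau=\delta s/m$, gives
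\begin{equation}\label{eq:Lambda}
\frac{\ln\Lambda}m\ \longrightarrow\ \max_{0\le\tau\le\delta}\bigl(H(\tau)+\tau\ln q\bigr)=\ln(1+q).
\end{equation}
The maximum is attained at $\tau=q/(1+q)\le\delta$.

\begin{lemma}\label{lem:loadlow}
A $\delta$-sufficient set contains at least $\Lambda$ comparisons into $R^0$.
\end{lemma}
\begin{proof}
Let $s$ attain $\Lambda$, and put $t=\lceil\delta s\rceil$. We have $s<m$, since $s=1$ gives the ratio $m$ and $s=m$ gives $1$. Suppose that the set has fewer than $\Lambda$ comparisons $R\to R^0$. For each of them, the contour sets of $R$ of size at least $t$ contain a common $t$-element set. A uniformly random $s$-element set contains a given $t$-element set with probability $1/\Lambda$. So some $s$-element set $U$ contains no contour set of size at least $t$ of any of these orders $R$.

Put $\theta=(t-1)/s<\delta$. Let $\varphi(R^0)$ be uniform on $U$. At any other report, let $\varphi$ select a best alternative of $M$ with probability $\theta$, and a best alternative of $M\setminus U$ with probability $1-\theta$.

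Consider a constraint $(R,R',V)$ of the given set; necessarily $R\ne R^0$. If $V\not\subseteq U$, then $\varphi_V(R)=1$. If $V\subseteq U$, then $\varphi_V(R)=\theta$ and $\varphi_V(R')\le\theta$. For $R'=R^0$, the last inequality holds because $|V|\le t-1$. So $\varphi$ satisfies the set. Yet $\varphi_U(R_U)=\theta<\delta=\delta\,\varphi_U(R^0)$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:loadup}
Some $\delta$-sufficient set has load $O(m^4\Lambda)$.
\end{lemma}
\begin{proof}
We first construct a family $\cT$ of $O(m^4\Lambda)$ sets with the following property:
\begin{equation}\label{eq:family}
\text{for all }A\subseteq M\text{ and }x\in\Delta(M),\text{ some }T\in\cT\text{ has }T\subseteq A\text{ and }x_T\ge\delta x_A.
\end{equation}
Fix a sequence of $s\ge1$ distinct alternatives, and let $t=\lceil\delta s\rceil$. Call a set of $t$ of its terms \emph{good} if it contains at least $\delta j$ of the first $j$ terms, for every $j\le s$. Every set of $t$ terms has a good cyclic shift. This is the usual cycle lemma: subtract $t/s$ from the indicator sequence and start just after a smallest partial sum. So at least $\binom st/s$ sets are good, and a uniformly random $t$-element subset of $M$ is good with probability at least $1/(m\Lambda)$.

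For each $s$, draw $\lceil m^3\Lambda\rceil$ such subsets independently. A given sequence receives no good set with probability at most $e^{-m^2}$, and there are at most $m\cdot m!<e^{m^2}$ sequences. So some draw contains a good set for every sequence. Let $\cT$ be this draw together with $\emptyset$. To obtain \eqref{eq:family}, sort $A$ by decreasing $x_a$, take a good set, and sum by parts.

Now include both comparisons along every separation with $|M_\kappa^1|=1$. These have load at most $2m$. They link each order in $\cR_U$ to a strict refinement. They also link any two strict orders in $\cR_U$, by swaps inside $U$ or $M\setminus U$ that each pass through a two-element tie. So they are contour connected, and any mechanism $\varphi$ satisfying them obeys \eqref{eq:f1} for some $f$ on $2^M$. They cover both cuts of every two-element class, so \eqref{eq:f3} follows as in Lemma~\ref{lem:f}, and $f$ is submodular. Moreover, $f$ is nondecreasing, since any two nested sets are contour sets of a common order.

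Finally, for each $R$, each class $M_k$, and each $T\in\cT$ with $\emptyset\ne T\subsetneq M_k$, include the comparison $R+(U_{k-1}\cup T)\to R$. This raises the load by at most $|\cT|$. Given $R$, $U$ and $k$, apply \eqref{eq:family} to $A=U\cap M_k$ and $x=\varphi(R)$. With $V_k$ as in Lemma~\ref{lem:greedy},
\[
\delta\,\varphi_{U\cap M_k}(R)\le\varphi_T(R)\le f(U_{k-1}\cup T)-f(U_{k-1})\le f(V_k)-f(U_{k-1}).
\]
(For $T=\emptyset$ or $T=M_k$, the middle step is an equality by \eqref{eq:f1}.) Using the second inequality of \eqref{eq:greedy} and summing over $k$ gives $\delta\,\varphi_U(R)\le f(U)$, as required.
\end{proof}

\section*{Proof of Theorem \ref{thm:domains}}
Let $\cL$ be the family of sets $W$ such that $b\in W$ and $a\succeq b$ imply $a\in W$. It contains $\cU$ and is closed under unions and intersections. An order $R$ lies in $\overline{\cD}$ if and only if $\cC(R)\subseteq\cL$.

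\begin{lemma}\label{lem:two}
Suppose that separations suffice on $\cD$, and let $R\in\cD$.
\begin{enumerate}
\item[(i)] If $V\in\cU$ is a cut of $R$, then $R+V\in\cD$.
\item[(ii)] If $a$ and $b$ are tied in $R$ and $b\not\succeq a$, then some cut $V\in\cU$ of $R$ contains $a$ but not $b$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) By Lemma~\ref{lem:cuts}, some constraint $(R',R,V)$ belongs to a separation within $\cD$. Since $V\in\cC(R')\setminus\cC(R)$, we must have $R'=R+V$.

(ii) Suppose not. Let $\psi$ agree with $\beta$, except that $\psi(R)=\beta(R)+\lambda(e_a-e_b)$ with $\lambda>0$. This does not change the score of any contour set of $R$, and it does not raise the score of any cut of $R$ in $\cU$. So $\psi$ satisfies all comparisons along separations within $\cD$. Since $b\not\succeq a$, some $U\in\cU$ contains $a$ but not $b$. For large $\lambda$ we have $\psi_U(R)>g(U)$, so $\psi$ violates a constraint. This contradicts sufficiency.
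\end{proof}

\begin{lemma}\label{lem:closed}
Suppose that separations suffice on $\cD$. If $R\in\cD$ and $W\in\cL$ is a cut of $R$, then $R+W\in\cD$.
\end{lemma}
\begin{proof}
We use downward induction on the number of classes of $R$; a strict order has no cuts. By Lemma~\ref{lem:two}(i), it is enough to show that $W\in\cU$.

In the class that $W$ splits, choose $a\in W$ and $b\notin W$. Then $b\not\succeq a$. By Lemma~\ref{lem:two}, some cut $V\in\cU$ of $R$ contains $a$ but not $b$, and $R+V\in\cD$. Both $V$ and $W$ split the same class, and both contain $a$. So $V\cap W\in\cL$ is also a cut of $R$.

The set $V\cap W$ either equals $V$ or is a cut of $R+V$, where the induction hypothesis applies. In both cases $V\cap W\in\cU$, and hence $R+(V\cap W)\in\cD$. Likewise, $W$ either equals $V\cap W$ or is a cut of $R+(V\cap W)$. A second use of the induction hypothesis gives $W\in\cU$.
\end{proof}

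Any refinement of $R$ in $\overline{\cD}$ is obtained by inserting cuts from $\cL$ one at a time. So Lemma~\ref{lem:closed} proves the first claim of the theorem. Every order refines $R^0$, so the ``only if'' part of the second claim follows.

Conversely, let $\cD=\overline{\cD}$, so that $\cU=\cL$, and let $\varphi$ satisfy the comparisons along separations within $\cD$. Deleting a proper contour set keeps an order in $\cD$. Hence every order in $\cD_U$ is linked to $R_U$ within $\cD_U$, which gives \eqref{eq:f1}. Inserting a cut from $\cL$ also keeps an order in $\cD$, which gives \eqref{eq:f2}. Any two incomparable sets $V,W\in\cL$ are cuts of the order $R\in\cD$ with chain $\{\emptyset,V\cap W,V\cup W,M\}$. Therefore
\[
f(V)+f(W)\ge\varphi_V(R)+\varphi_W(R)=f(V\cap W)+f(V\cup W).
\]
So $f$ is submodular, and $\varphi$ is strategyproof by Lemma~\ref{lem:greedy}. \qed

\end{document}
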